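# Return Gaps without Clipping: A Short Proof of Instance-Dependent Regret Bounds for Episodic Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the return-gap regret bound of Dann, Marinov, Mohri and Zimmert for optimistic algorithms in finite episodic Markov decision processes. The proof counts only the visits made from the first suboptimal action of an episode onward. The regret is at least a linear function of these counts and at most a concave one, and comparing the two proves the theorem. No surplus or value function is clipped. We obtain the same leading term, smaller lower-order terms, and a corrected and strengthened form of the policy-dependent bound.

## 1 Introduction

A reinforcement learning (RL) agent must learn to act in an unknown Markov decision process (MDP) from its own experience. How much reward does it lose while learning? In the tabular episodic setting, with $S$ states, $A$ actions and $K$ episodes of length $H$, the worst-case loss grows as $\sqrt K$ [1]. On a fixed MDP it can be far smaller.

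Simchowitz and Jamieson [8] proved that their algorithm StrongEuler has logarithmic regret, with a coefficient governed by the value-function gaps. Dann, Marinov, Mohri and Zimmert [4] replaced these by *return gaps*, which also reflect the loss suffered on the way to a state-action pair. Their main result [4, Theorem 3.2] bounds the regret, up to lower-order terms, by

$$\sum_{s,a:\ \overline{\mathrm{gap}}(s,a)>0}\frac{\mathcal V^*(s,a)}{\overline{\mathrm{gap}}(s,a)}\log K,$$

where $\mathcal V^*$ is a one-step variance. Both papers rely on *clipping*. Small optimism errors are set to zero, a value function is built from those that remain, and the thresholds are carried through every later estimate. We replace this construction by the following observation:

> *If visits are counted only from the first mistake of each episode onward, then the same counts bound the regret from above and from below.*

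To see why this helps, consider a two-armed bandit whose worse arm has gap $\Delta$ and is pulled $N$ times. The regret equals $\Delta N$, and optimism bounds it by $O(\sqrt{N\log K})$. Hence it is $O(\log(K)/\Delta)$. In an MDP this argument fails for the usual visit counts, because a pair with zero gap can be visited $K$ times at no cost. A visit that follows a mistake, however, belongs to a trajectory that has already incurred a loss. Sharing this loss among the at most $H$ such visits gives exactly the return gap.

We first use this observation to prove the main theorem of [4] from two short auxiliary statements (Section 3). As in [4], the only input about the algorithm is optimism together with a bound on its surpluses. Second, we derive a policy-dependent bound from the same inequality (Appendix C). The policy-dependent statement printed in the appendix of [4] is false without two corrections, neither of which affects the main theorem. We show this and prove the corrected statement.

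## 2 Problem setting and notation

We work in the setting of [4]. The MDP has $S$ states, $A\ge2$ actions and a start state $s_1$. Each state $s$ lies in a layer $\kappa(s)\in[H]$, and transitions lead from one layer to the next. All value functions vanish after layer $H$. We write $x=(s,a)$ for a state-action pair and put $\kappa(x)=\kappa(s)$. The reward $R(x)\in[0,1]$ has mean $r(x)$, and $P_xf$ is the expectation of $f$ at the next state.

In episode $k$ the agent follows a deterministic policy $\pi_k$ chosen from past observations. A trajectory is written $X_h=(S_h,A_h)$, $h\in[H]$. Let $v^\pi$ be the return of $\pi$, let $V^*$ be the optimal value function, and let $v^*=V^*(s_1)$. The regret is $\mathfrak R(K)=\sum_{k\le K}(v^*-v^{\pi_k})$. The gap and the variance at $x$ are

$$\mathrm{gap}(x)=V^*(s)-r(x)-P_xV^*\in[0,H],\qquad \mathcal V^*(x)=\mathbb V[R(x)]+\mathbb V_{P_x}[V^*]\le H^2 .$$

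Let $G=\sum_{h=1}^H\mathrm{gap}(X_h)$. The terms $V^*$ telescope in expectation, so

$$v^*-v^\pi=\mathbb E_\pi[G].\tag{1}$$

Fix $\delta\in(0,1/2)$, and let $n_k(x)$ be the number of visits to $x$ before episode $k$. Put

$$M=(SAH)^3,\qquad L(y)=\log\frac{M(1+y)}{\delta},\qquad \ell_k(x)=1\wedge\frac{L(n_k(x))}{n_k(x)},$$

with $\ell_k(x)=1$ if $n_k(x)=0$. Note that $L\ge1$ and that $L(y)/y$ is decreasing. The symbol $\lesssim$ hides universal constants only, and $\chi$ denotes an indicator.

## 3 Upper bounds for optimistic algorithms

An optimistic algorithm computes an estimate $\bar Q_k$ and plays its greedy policy $\pi_k$. Let $\bar V_k(s)=\bar Q_k(s,\pi_k(s))$. The *surplus* at $x$ is

$$E_k(x)=\bar Q_k(x)-r(x)-P_x\bar V_k .$$

Let $T_k(x)=\mathbb E_{\pi_k}\big[\sum_{h>\kappa(x)}\ell_k(X_h)\mid X_{\kappa(x)}=x\big]$, where the trajectory starts at $x$ and then follows $\pi_k$. We use only the following property of the algorithm.

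**Proposition 3.1 (Surplus bound).** *Let $\Lambda=SH^2$. There is a universal constant $c\ge1$ such that, with probability at least $1-3\delta/4$, StrongEuler satisfies for all $k$ and $x$*

$$\bar V_k\ge V^*,\qquad E_k(x)\le c\Big(\sqrt{\mathcal V^*(x)\ell_k(x)}+\Lambda\ell_k(x)+\frac{\Lambda}{H}T_k(x)\Big).\tag{2}$$

This statement does not involve gaps. With $\Lambda=SH^4$ it follows from the bound of Simchowitz and Jamieson that [4] also takes as given, and that version suffices for the leading term. Appendix B proves it with $\Lambda=SH^2$.

**Definition 3.2 (Return gap [4]).** Let $B$ be the first $h$ with $\mathrm{gap}(X_h)>0$, and let $B=H+1$ if there is none. Let $\mathcal B(x)=\{X_{\kappa(x)}=x,\ B\le\kappa(x)\}$. Then

$$\overline{\mathrm{gap}}(x)=\mathrm{gap}(x)\vee\min_{\pi:\ \mathbb P_\pi(\mathcal B(x))>0}\frac1H\,\mathbb E_\pi\Big[\sum_{h\le\kappa(x)}\mathrm{gap}(X_h)\,\Big|\,\mathcal B(x)\Big].$$

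If no policy gives $\mathcal B(x)$ positive probability, then $\overline{\mathrm{gap}}(x)=0$.

**Theorem 3.3 (Main result).** *With probability at least $1-\delta$, StrongEuler satisfies for all $K\ge1$*

$$\mathfrak R(K)\lesssim\sum_{x:\ \overline{\mathrm{gap}}(x)>0}\left[\frac{\mathcal V^*(x)}{\overline{\mathrm{gap}}(x)}+\Lambda\log\Big(1+\Big(K\wedge\frac{\Lambda}{\overline{\mathrm{gap}}(x)}\Big)\Big)\right]\log\frac{MK}{\delta},$$

*where $\Lambda=SH^2$. The bound also holds for any other algorithm and any $\Lambda>0$ for which (2) holds with probability at least $1-3\delta/4$.*

**Comparison with the existing bound and proof.** The first term is the bound of [4, Theorem 3.2]. The second has coefficient $SH^2$, where the formal statement [4, Theorem F.11] has $SH^3$. The additive term $SAH^3(S\vee H)\log(M/\delta)$ of that statement does not appear.

Starting from the surplus bound, the proof in [4] passes through eleven statements (Proposition 3.3 and Lemmas F.1–F.5, F.7–F.10 and F.16) and two integration lemmas from [8]. The next subsection replaces all of them.

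### 3.1 Regret analysis without clipping: from all visits to visits after a mistake

Define

$$u_k(x)=\mathbb P_{\pi_k}(\mathcal B(x)),\qquad N_k(x)=\sum_{j\le k}u_j(x).$$

For every function $f$ on state-action pairs,

$$\sum_xu_k(x)f(x)=\mathbb E_{\pi_k}\Big[\sum_{h=B}^Hf(X_h)\Big].\tag{3}$$

When $u_k(x)>0$, let

$$g_k(x)=\mathrm{gap}(x)\vee\frac1H\,\mathbb E_{\pi_k}[G\mid\mathcal B(x)].$$

Definition 3.2 then gives $g_k(x)\ge\overline{\mathrm{gap}}(x)>0$. Terms with $u_k(x)=0$ are omitted from all sums.

**Proposition 3.4 (Two-sided regret bound).** *If $\bar V_k\ge V^*$, then*

$$\frac12\sum_xu_k(x)g_k(x)\ \le\ v^*-v^{\pi_k}\ \le\ \sum_xu_k(x)E_k(x).$$

*Proof.* Gaps vanish before time $B$, so (1) and (3) give $\sum_xu_k(x)\,\mathrm{gap}(x)=v^*-v^{\pi_k}$. At most $H$ of the events $\mathcal B(x)$ occur on a trajectory, so

$$\sum_xu_k(x)\,\frac1H\mathbb E_{\pi_k}[G\mid\mathcal B(x)]=\frac1H\mathbb E_{\pi_k}\Big[G\sum_x\chi(\mathcal B(x))\Big]\le v^*-v^{\pi_k}.$$

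Adding these two relations proves the left inequality.

Let $D=\bar V_k-V^*\ge0$. For $x=(s,\pi_k(s))$, the definitions give $E_k(x)-\mathrm{gap}(x)=D(s)-P_xD$. The event $\{B\le h\}$ is determined by $X_1,\dots,X_h$. Hence (3) and the Markov property yield

$$\sum_xu_k(x)\big(E_k(x)-\mathrm{gap}(x)\big)=\mathbb E_{\pi_k}\Big[\sum_{h=B}^H\big(D(S_h)-D(S_{h+1})\big)\Big]=\mathbb E_{\pi_k}[D(S_B)]\ge0 .$$

This is the right inequality. ∎

Next we sum the surpluses as in a worst-case analysis, with $N_k$ in place of the visit counts. This is possible because the visits that $N_k$ ignores can only decrease $\ell_k$.

**Lemma 3.5 (Sum of surpluses).** *With probability at least $1-\delta$, (2) holds and, for all $K$,*

$$\sum_{k\le K}\sum_xu_k(x)E_k(x)\le16c\sum_x\Big[\sqrt{\mathcal V^*(x)N\lambda}+\Lambda\lambda\log\Big(1+\frac N\lambda\Big)\Big],$$

*where $N=N_K(x)$ and $\lambda=L(N_K(x))$ in the term for $x$.*

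*Proof.* By (3) and the Markov property,

$$\sum_xu_k(x)T_k(x)=\mathbb E_{\pi_k}\Big[\sum_{B\le h<j\le H}\ell_k(X_j)\Big]\le H\sum_xu_k(x)\ell_k(x).$$

Thus (2) implies

$$\sum_xu_k(x)E_k(x)\le c\sum_xu_k(x)\Big(\sqrt{\mathcal V^*(x)\ell_k(x)}+2\Lambda\ell_k(x)\Big).\tag{4}$$

Fix $x$ and drop it from the notation. Given the past, episode $k$ visits $x$ with probability at least $u_k$. The conditional mean of $e^{-(n_{k+1}-n_k)}$ is therefore at most $1-u_k/2\le e^{-u_k/2}$. So $\exp(N_k/2-n_{k+1})$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever exceeds $M/\delta$ with probability at most $\delta/M\le\delta/(4SA)$. Hence, with probability at least $1-\delta/4$, for all pairs and all $k$,

$$N_k\le N_{k-1}+1\le2n_k+3L(0).$$

For $k\le K$ put $m=n_k\wedge N_k$. Then $L(m)\le\lambda$ and $\lambda+N_k\le4(\lambda+m)$. Since $L(y)/y$ decreases,

$$\ell_k\le1\wedge\frac{\lambda}{m}\le\frac{2\lambda}{\lambda+m}\le\frac{8\lambda}{\lambda+N_k}.$$

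As $u_k=N_k-N_{k-1}$, it follows that

$$\sum_{k\le K}u_k\sqrt{\ell_k}\le\int_0^N\sqrt{\frac{8\lambda}{y}}\,dy\le6\sqrt{N\lambda},\qquad \sum_{k\le K}u_k\ell_k\le\int_0^N\frac{8\lambda\,dy}{\lambda+y}=8\lambda\log\Big(1+\frac N\lambda\Big).$$

Summing (4) over $k$ completes the proof. ∎

*Proof of Theorem 3.3.* We work on the event of Lemma 3.5. Pairs with $N=0$ contribute nothing. For every other pair, let

$$\gamma=\frac1N\sum_{k\le K}u_k(x)g_k(x)\ \ge\ \overline{\mathrm{gap}}(x)>0 .$$

By Proposition 3.4, $\mathfrak R(K)$ is at least $\frac12\sum_x\gamma N$ and at most the bound of Lemma 3.5. Write $4\mathfrak R=8\mathfrak R-4\mathfrak R$, and apply the upper bound to the first term and the lower bound to the second. With $C=128c$, this gives

$$4\,\mathfrak R(K)\le\sum_x\Big[C\sqrt{\mathcal V^*(x)N\lambda}-\gamma N\Big]+\sum_x\Big[C\Lambda\lambda\log\Big(1+\frac N\lambda\Big)-\gamma N\Big].\tag{5}$$

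The first bracket is a quadratic in $\sqrt N$ and is at most $C^2\mathcal V^*(x)\lambda/(4\gamma)$.

For the second, put $\beta=C\Lambda$ and $z=N/\lambda\le K$. From $1+z\le(1+\beta/\gamma)(1+\gamma z/\beta)$ we get $\log(1+z)\le\log(1+\beta/\gamma)+\gamma z/\beta$. The second bracket is therefore

$$\lambda\big(\beta\log(1+z)-\gamma z\big)\le\lambda\beta\log\Big(1+\Big(K\wedge\frac\beta\gamma\Big)\Big)\lesssim\lambda\Lambda\log\Big(1+\Big(K\wedge\frac\Lambda\gamma\Big)\Big).\tag{6}$$

The theorem follows from $\gamma\ge\overline{\mathrm{gap}}(x)$ and $\lambda\le L(K)\lesssim\log(MK/\delta)$. ∎

## 4 Conclusion

The return-gap bound follows from a worst-case summation of surpluses, once visits are counted from the first mistake of each episode. The gaps enter only through the left inequality of Proposition 3.4, which does not depend on the algorithm. Any other positive weights satisfying that inequality give a regret bound by the same proof.

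## References

[1] M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. *ICML*, 2017.

[2] S. Chen, R. Zhou, Z. Zhang, M. Fazel and S. S. Du. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521, 2025.

[3] C. Dann, T. Lattimore and E. Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. *NeurIPS*, 2017.

[4] C. Dann, T. V. Marinov, M. Mohri and J. Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. *NeurIPS*, 2021. arXiv:2107.01264.

[5] O. D. Domingues, P. Ménard, E. Kaufmann and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.

[6] T. Jin, L. Huang and H. Luo. The best of both worlds: Stochastic and adversarial episodic MDPs with unknown transition. *NeurIPS*, 2021.

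[7] T. Jin and H. Luo. Simultaneously learning stochastic and adversarial episodic MDPs with known transition. *NeurIPS*, 2020.

[8] M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. *NeurIPS*, 2019. arXiv:1905.03814.

[9] A. Tirinzoni, A. Al-Marjani and E. Kaufmann. Optimistic PAC reinforcement learning: The instance-dependent view. arXiv:2207.05852, 2022.

[10] A. Tirinzoni, M. Pirotta and A. Lazaric. A fully problem-dependent regret lower bound for finite-horizon MDPs. arXiv:2106.13013, 2021.

[11] C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.

[12] H. Zhang, L. Xue and Z. Zheng. Variance-aware fine-grained gap-dependent bounds for online reinforcement learning. arXiv:2610.04752, 2026.

[13] H. Zhang, Z. Zheng and L. Xue. Q-learning with fine-grained gap-dependent regret. *ICLR*, 2026. arXiv:2510.06647.

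[14] J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## A Related work

The closest work is [4], which refines the clipping method of [8]. We take from [4] the stopping time $B$, the events $\mathcal B(x)$ and, up to a constant, the weights $g_k$. Both halves of Proposition 3.4 have counterparts there, in the proofs of Lemmas F.3 and F.5, where they serve to justify clipping. Our contribution is to keep the weights $u_k$ to the end and to sum the surpluses against their own totals $N_k$. This makes clipping unnecessary. The supermartingale comparison of counts is standard [3].

Subtracting a lower bound on the regret from a multiple of an upper bound, as in (5), is the self-bounding technique. It was developed for bandits in [11, 14] and for regularized algorithms in MDPs in [6, 7], where it gives bounds in terms of value-function gaps.

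Several analyses of optimistic algorithms also avoid some or all clipping. Chen et al. [2] compare linear and square-root functions of the visit counts for suboptimal pairs, but retain clipping for pairs with zero gap. Zhang, Zheng and Xue [12, 13] use a related comparison and an induction over layers for Q-learning. These bounds contain minimum-gap terms and are not stated in return gaps. Tirinzoni et al. bound the regret of UCBVI by the smallest policy gap [10], and give a short PAC analysis for a different conditional gap [9].

## B The surplus bound for StrongEuler

**The published bound.** Let $n=n_k(x)$ and $q=\log(Mn/\delta)/n$. The result of [8] quoted as [4, Proposition F.6] gives, with probability at least $1-\delta/2$, optimism and

$$E_k(x)\lesssim\Big(H\wedge\sqrt{\mathcal V^*(x)q}\Big)+\mathbb E_{\pi_k}\Big[\sum_{h\ge\kappa(x)}B^{\rm fut}_k(X_h)\,\Big|\,X_{\kappa(x)}=x\Big],$$

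where $B^{\rm fut}_k(x)=H^3\big(1\wedge(\sqrt{Sq}+Sq)^2\big)$. The first term is at most $\sqrt{\mathcal V^*(x)\ell_k(x)}+H\ell_k(x)$, and $B_k^{\rm fut}\le4SH^3\ell_k$. This proves (2) with $\Lambda=SH^4$.

From this input, [4] states lower-order terms with coefficient $SH^3$. However, the last display in the proof of Lemma F.8 there loses a factor of up to $H$: each layer up to $\kappa(x')$ contributes the full probability of visiting $x'$, but only one is counted. To recover and improve the stated terms, we prove (2) with $\Lambda=SH^2$. The argument follows [8, Appendix F], with a different weighting in the last step.

**The algorithm.** Hats denote empirical quantities before episode $k$. StrongEuler [8, Appendix E] computes

$$\bar Q_k(x)=(H-\kappa(x)+1)\wedge\big(\hat r(x)+\hat P_x\bar V_k+b_k(x)\big),$$

$$\underline V_k(s)=0\vee\big(\hat r(x)+\hat P_x\underline V_k-b_k(x)\big)\quad\text{for }x=(s,\pi_k(s)).$$

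Write $W=\bar V_k-\underline V_k$ and $\ell=\ell_k(x)$. The bonus $b_k$ is the sum of a reward bonus, a transition bonus and a strong-optimism bonus. By their definitions, whenever $\ell<1$,

$$b_k(x)\lesssim\sqrt{\big(\hat{\mathbb V}[R(x)]+\mathbb V_{\hat P_x}[\bar V_k]\big)\ell}+\sqrt{S\ell\,\hat P_xW^2}+SH\ell .\tag{7}$$

We cite one fact [8, Proposition F.1]: with probability at least $1-\delta/2$, we have $0\le\underline V_k\le V^*\le\bar V_k\le H$ for all $k$.

*Proof of Proposition 3.1.* Regard the successive observations $(R,S')$ at each pair $x$ as an i.i.d. sequence. Consider the $S+3$ variables $R$, $(R-r(x))^2$, $V^*(S')$ and $\chi(S'=s')$ for each state $s'$. Apply Bernstein's inequality to their first $n$ samples, each time with failure probability $\delta/(8n^2SA(S+3))$. With probability at least $1-\delta/4$, for all $x$, all $n\ge1$ and each such variable $Z$,

$$|\hat{\mathbb E}Z-\mathbb EZ|\lesssim\sqrt{\mathbb V[Z]\,L(n)/n}+\|Z\|_\infty L(n)/n .$$

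We work on the intersection of this event with the cited one. Fix $k$ and $x$, and put

$$\|f\|=\sqrt{P_xf^2},\qquad\rho=\sqrt{\mathcal V^*(x)\ell}+\sqrt{S\ell}\,\|W\|+SH\ell .$$

We claim that

$$E_k(x)\lesssim\rho,\qquad\text{and}\qquad W(s)-P_xW\lesssim H\sqrt{S\ell}\quad\text{if }x=(s,\pi_k(s)).\tag{8}$$

Both left sides are at most $H$, so we may assume $S\ell<1$. Then $\ell=L(n)/n$ for $n=n_k(x)$. The first three variables give

$$|\hat r(x)-r(x)|+|(\hat P_x-P_x)V^*|\lesssim\rho,\qquad\hat{\mathbb V}[R(x)]\lesssim\mathbb V[R(x)]+\ell .$$

The indicators give $|\hat P_x(s')-P_x(s')|\lesssim\sqrt{P_x(s')\ell}+\ell$, and hence $\hat P_x(s')\lesssim P_x(s')+\ell$. Summing over $s'$ and using Cauchy–Schwarz, we obtain for every $f$ with $|f|\le H$

$$|(\hat P_x-P_x)f|\lesssim\sqrt{S\ell}\,\|f\|+SH\ell,\qquad\sqrt{\hat P_xf^2}\lesssim\|f\|+H\sqrt{S\ell}.\tag{9}$$

Apply the second bound to $W$ and to $f=\bar V_k-P_xV^*$. The latter satisfies $\mathbb V_{\hat P_x}[\bar V_k]\le\hat P_xf^2$ and $\|f\|\le\sqrt{\mathcal V^*(x)}+\|W\|$. So (7) gives $b_k(x)\lesssim\rho$. Since $0\le\bar V_k-V^*\le W$, the first bound in (9) gives

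$$E_k(x)\le b_k(x)+\hat r(x)-r(x)+(\hat P_x-P_x)V^*+(\hat P_x-P_x)(\bar V_k-V^*)\lesssim\rho .$$

For $x=(s,\pi_k(s))$ it also gives

$$W(s)-P_xW\le2b_k(x)+(\hat P_x-P_x)W\lesssim\rho\lesssim H\sqrt{S\ell}.$$

This proves (8).

Unrolling the second part of (8) along $\pi_k$ shows that, for every state $s'$,

$$0\le W(s')\lesssim H\sqrt S\ \mathbb E_{\pi_k}\Big[\sum_{h\ge\kappa(s')}\sqrt{\ell_k(X_h)}\,\Big|\,S_{\kappa(s')}=s'\Big].$$

Square this, apply Cauchy–Schwarz and average over $s'\sim P_x$. The result is $\|W\|^2\lesssim SH^3T_k(x)$. Therefore

$$\sqrt{S\ell}\,\|W\|\lesssim SH^2\sqrt{\ell\cdot T_k(x)/H}\le SH^2\big(\ell+T_k(x)/H\big).$$

Substituting into $E_k(x)\lesssim\rho$ proves (2). ∎

## C Proofs and extended discussion for policy-dependent bounds

### C.1 Policy-dependent regret bound

Inequality (5) involves only the policies actually played. For a pair with $N_K(x)>0$, let $K_x$ be the last episode $k\le K$ whose policy reaches $x$ with positive probability. Define

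$$\gamma_t(x)=\frac{\sum_{k\le t}u_k(x)g_k(x)}{N_t(x)},\qquad L_t(x)=L\Big(t\wedge\frac{\mathcal V^*(x)}{\gamma_t(x)^2}\Big),$$

with $\gamma_t(x)=\infty$ if $N_t(x)=0$.

**Theorem C.1.** *On the event of Lemma 3.5, for all $K$,*

$$\begin{aligned}\mathfrak R(K)\lesssim{}&\sum_{x:\ N_K(x)>0}\ \min_{0\le t\le K_x}\left\{\frac{\mathcal V^*(x)L_t(x)}{\gamma_t(x)}+\sqrt{\mathcal V^*(x)(K_x-t)L_{K_x}(x)}\right\}\\&+\sum_{x:\ N_K(x)>0}\Lambda L(K)\log\Big(1+\Big(K\wedge\frac{\Lambda}{\gamma_K(x)}\Big)\Big).\end{aligned}$$

*Proof.* The second sum comes from (6). Fix $x$, write $\mathcal V=\mathcal V^*(x)$, and let

$$\psi_t=C\sqrt{\mathcal VN_tL(N_t)}-\sum_{k\le t}u_kg_k .$$

The first bracket of (5) is $\psi_{K_x}$, and we may assume that it is positive. The function $\sqrt{yL(y)}$ is subadditive because $L(y)/y$ decreases. Also $N_{K_x}-N_t\le K_x-t$. Hence

$$\psi_{K_x}\le\psi_t+C\sqrt{\mathcal V(K_x-t)L(N_{K_x})}.\tag{10}$$

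As before, $\psi_t\le C^2\mathcal VL(N_t)/(4\gamma_t)$. It thus suffices to show that $\psi_t>0$ implies $L(N_t)\lesssim L_t$, and to use this at $t$ and at $K_x$.

If $\psi_t>0$, then $N_t\le yL(N_t)$ with $y=C^2\mathcal V/\gamma_t^2$. So $1+N_t\le(1+y)L(N_t)$, and

$$L(N_t)\le L(y)+\log L(N_t)\le L(y)+L(N_t)/2 .$$

Together with $N_t\le t$, this gives $L(N_t)\le2L(t\wedge y)\lesssim L_t$. ∎

### C.2 Comparing with the bound of Dann et al.

Fix $x$. Let $\breve g_k=\mathrm{gap}(x)\vee\frac1{2H}\mathbb E_{\pi_k}[G\mid\mathcal B(x)]$, with $\breve g_k=\infty$ if $u_k=0$. Put

$$m_t=\min_{k\le t}\breve g_k,\qquad\mathrm{LOG}(t,g)=L(0)\log\Big(t\wedge\Big(1+\frac{16\mathcal VL(0)}{g^2}\Big)\Big).$$

As printed, [4, Theorem F.11] charges the pair $x$

$$\min_{1\le t\le K_x}\left\{\frac{\mathcal V\,\mathrm{LOG}(t,\breve g_t)}{\breve g_t}+\sqrt{(K_x-t)\,\mathrm{LOG}(K_x,\breve g_{K_x})}\right\}\tag{11}$$

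plus the lower-order terms

$$SH^3\log\frac{MK}\delta\,\min\Big\{\log\frac{MK}\delta,\log\frac{MH}{m_K}\Big\}+H^3(S\vee H)\log\frac M\delta.\tag{12}$$

Two corrections to (11) are needed.

1. *The square root needs a factor $\mathcal V$ inside it.* This factor appears in the proof in [4] and is dropped between two displays. Without it, $t=1$ would give a leading term $\tilde O(SA\sqrt K)$. Take a constant number of actions and of states per layer, $K$ a large power of $H$, and $\delta=1/K$. The bound then contradicts the minimax lower bound $\Omega(H^{3/2}\sqrt K)$ on expected regret [5].
2. *The gap must account for all episodes up to $t$.* That is, $\breve g_t$ and $\breve g_{K_x}$ should be $m_t$ and $m_{K_x}$. The discussion following the theorem in [4] also takes a minimum over episodes. Proposition C.2 below shows that the single-episode version is false.

**Theorem C.1 implies the corrected statement.** We have $\gamma_t\ge m_t$, and our bound is nonincreasing in each $\gamma_t$, so we may substitute $m_t$ throughout. Any finite $m_t$ is at most $H$. Hence $1+SH^2/m_K\le MH/m_K$, and our lower-order term is bounded by a constant times (12).

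If $t\ge2$ and $\mathcal VL(0)\ge m_t^2$, then $L_t\lesssim\mathrm{LOG}(t,m_t)$. The two remaining cases cost $O(HL(K))$, which (12) absorbs:

- If $\mathcal VL(0)<m_t^2$, then $\mathcal VL_t/m_t\lesssim H$. If this happens at $t=K_x$, the whole minimum is $O(H)$.
- The choice $t=1$ can be replaced by $t=0$ at an extra cost of at most $\sqrt{\mathcal VL(K)}$.

**Episodes that survive clipping.** The derivation of (11) in [4] uses Lemma F.16 there, whose hypothesis is

$$\bar n_t\,\breve g_t^2\lesssim\mathcal VL(0)\log\bar n_t,\qquad\text{where }\bar n_t=\sum_{k\le t}\mathbb P_{\pi_k}(X_{\kappa(x)}=x).$$

When this holds at $t$ and at $K_x$, our proof also gives the single-episode expression, with the first correction only. Indeed, the hypothesis forces $1<\bar n_t\le t$ and $\sqrt{\bar n_t}\lesssim\mathcal VL(0)/\breve g_t^2$. Hence $L(\bar n_t)\lesssim\mathrm{LOG}(t,\breve g_t)$ and $\bar n_t\lesssim\mathcal V\,\mathrm{LOG}(t,\breve g_t)/\breve g_t^2$. Since $N_t\le\bar n_t$, we get $\psi_t\lesssim\mathcal V\,\mathrm{LOG}(t,\breve g_t)/\breve g_t$, and (10) gives the claim.

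**Proposition C.2.** *For $\delta=1/4$, no algorithm satisfies the bound given by (11) and (12) on every MDP, for all $K$, with probability at least $1-\delta$. This remains so after the first correction.*

*Proof.* Take $H=2$, states $s_1,y,z$, two actions and a small $\varepsilon\le1/4$. At $s_1$, action 1 leads to $y$ or $z$ with equal probability, and action 2 leads to $y$. The reward at $(z,1)$ is always $1/2$. The reward at $(y,1)$ is Bernoulli, with mean $1/2+\varepsilon$ in one instance and $1/2-\varepsilon$ in the other. All other rewards are zero.

The two instances have different optimal actions at $s_1$. Every policy with positive regret loses at least $\varepsilon/2$. The only nonzero variances are $\mathcal V^*(y,1)\le1/4$ and $\mathcal V^*(s_1,1)=\varepsilon^2/4$, and every $\breve g_k$ is at least $\varepsilon/8$.

Suppose the bound holds, and take $t=K_x$ for every pair. Then $\mathfrak R(K)\lesssim\log^2(2K)/\varepsilon$ for all $K$. Let $K_0=\lfloor1/(128\varepsilon^2)\rfloor$. For small $\varepsilon$, some episode $K\in[K_0,\varepsilon^{-3}]$ must have zero regret, since otherwise the regret would reach order $\varepsilon^{-2}$.

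The policy of that episode reaches $(y,1)$ and makes no mistake. So $K_{(y,1)}=K$ and $\breve g_K(y,1)=\infty$, and (11) vanishes for this pair. The remaining terms give

$$\mathfrak R(K_0)\le\mathfrak R(K)\lesssim\log^2(1/\varepsilon),$$

which is less than $K_0\varepsilon/4$ for small $\varepsilon$.

Thus, in each instance, with probability at least $3/4$ the optimal action at $s_1$ is played in a strict majority of the first $K_0$ episodes. The two laws of these episodes then have total variation distance at least $1/2$. But their Kullback–Leibler divergence is at most $16\varepsilon^2K_0\le1/8$, so Pinsker's inequality bounds the distance by $1/4$. This is a contradiction. ∎
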